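\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,microtype}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\A}{\mathcal A}
\newcommand{\op}[1]{\textsc{#1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\begin{document}
\begin{frontmatter}
\title{Subquadratic algorithms for lot sizing with setup costs, inventory bounds,
and a fixed menu of commensurate all-units discounts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The best published bounds for single-item lot sizing with setup costs and an
all-units quantity discount, without resale or disposal, have been cubic since
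the work of Federgruen and Lee in 1990. We give exact subquadratic algorithms
that also allow time-varying inventory bounds. Holding costs are linear and
backlogging is excluded. If all discount thresholds belong to a fixed menu
$\{Q,2Q,\ldots,LQ\}$, an $n$-period instance with arbitrary setup costs and
prices is solved in $O_L((n\log n)^{3/2})$ arithmetic operations. For one common
threshold, we obtain $O(n\log^3 n)$ when the setup cost is constant and prices
are arbitrary, and $O(n\log^4 n)$ when prices are non-speculative and setup
costs are arbitrary. The latter case contains the Federgruen--Lee model.
We also identify an obstacle to a near-linear algorithm in general. Finding a
minimum-weight triangle in a graph with $\nu$ vertices reduces to instances with
$O(\nu^2)$ periods, arbitrary prices, and inventory bounds. One threshold suffices,
even if the setup costs are monotone or take only two values. Two thresholds
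suffice without any setup costs.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Under an all-units discount, a buyer pays a reduced price on every unit of a
sufficiently large order. A setup cost, charged once per order, gives a second
reason to consolidate purchases. With unlimited storage, either a setup cost
alone or a single discount threshold alone leads to an $O(n\log n)$ algorithm
for $n$ periods. For their combination, the best published bounds are cubic.
The same is true for one threshold with arbitrary prices and inventory bounds,
even without setup costs.

This paper treats discounts, setup costs, and inventory bounds together.
Quantities are continuous, holding costs are linear, and there is no
backlogging, disposal, or separate limit on order size. We first eliminate the
time axis: a plan becomes a tiling of the cumulative-purchase axis by
intervals. We then wind this axis around a circle whose length is the common
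unit $Q$ of the thresholds. The resulting dynamic program has quadratically
many states, but it can be executed by $O(n)$ operations on arcs of the circle.
The running time depends mainly on one of these operations, which accounts for
orders that exceed their threshold by less than a full turn.

\subsection{Related literature and positioning}
Without discounts or bounds, lot sizing with setup costs is solvable in
$O(n\log n)$ time \citep{ft1991,whk1992,ap1993}. \citet{fl1990} add one
all-units threshold and give an $O(n^3)$ algorithm for unlimited storage and
non-increasing cost parameters; see also the correction by \citet{xulu1998}.
\citet{li2012} allow leftover stock to be resold or disposed of. They obtain
$O(n^{m+3})$ time for $m$ thresholds and $O(n^2)$ time for one, and prove
NP-hardness of their model when $m$ is unrestricted. General algorithms for
production costs with $m$ common breakpoints take $O(n^{2m+3})$ time
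\citep{koca2014} and, for linear pieces, $O(n^{m+2}\log n)$ \citep{ou2017} or
$O(n^{m+2})$ time \citep{pappl}. \citet{papmonge} nearly matches the last bound
for concave pieces. All these general bounds are at least cubic for $m=1$.

Faster algorithms are known for one threshold without setup costs. With
non-increasing prices and bounded inventory, \citet{down2021} obtain $O(n^2)$
time and \citet{papmono} obtains $O(n\log n)$. \citet{papuncap} reaches
$O(n\log n)$ for arbitrary prices and unlimited storage. Our starting point is
\citet{papcritical}, which handles arbitrary prices and bounds in $O(n^3)$
time for one threshold and $O_m(n^{m+2})$ time for $m$ thresholds. That paper
leaves open both a smaller bound and the treatment of setup costs. We know of
no earlier subquadratic algorithm for all-units discounts with setup costs.

Several ingredients below are established. The tiling formulation is a version
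of the equivalence between inventory bounds and production time windows
\citep{wolsey2006,hw2008}. The extreme-point property in
Lemma~\ref{lem:normal}(a) goes back to \citet{love1973} and
\citet{swoveland1975}; we use it in the cumulative coordinates of
\citet{papcritical}, whose reductions for holding costs and terminal inventory
we also adapt. Our data structures draw on the hull tree of \citet{ovl1981},
dynamic programming with concave gap costs \citep{gg1989}, and two folklore
tools, the Li Chao tree with lazy additions and square-root decomposition.
A one-array form of our \op{Spread} operation, without a fixed charge, is
supported in polylogarithmic amortized time by \citet{boneh2023}. The count in
Theorem~\ref{thm:nonspec} resembles the analysis of a kinetic tournament
\citep{bgh1999}.

\subsection{Results and organization}
Table~\ref{tab:results} lists the results. All algorithms are deterministic
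and return an optimal plan. We call a class of instances \emph{triangle-hard}
if minimum-weight triangle on $\nu$ vertices reduces, in $O(\nu^2)$ operations,
to one instance of the class with $O(\nu^2)$ periods. For such a class, an
exponent below $3/2$ gives a truly subcubic triangle algorithm, and a
near-linear bound gives a near-quadratic one.

\begin{table}[htbp]\centering\small
\caption{Results for linear holding costs and arbitrary inventory bounds.
In the last row, $L\ge2$ is fixed.}
\label{tab:results}
\begin{tabular}{llllc}
\toprule
Thresholds&Setup costs&Prices&Time&Triangle-hard\\
\midrule
$Q$&constant&arbitrary&$O(n\log^3n)$&\\
$Q$&arbitrary&non-speculative&$O(n\log^4n)$&\\
$Q$&monotone or arbitrary&arbitrary&$O((n\log n)^{3/2})$&yes\\
$Q,\ldots,LQ$&zero or arbitrary&arbitrary&$O_L((n\log n)^{3/2})$&yes\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} introduces tilings and their normal form.
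Section~\ref{sec:range} builds the data structures.
Section~\ref{sec:general} gives the algorithm for arbitrary costs, and
Section~\ref{sec:linear} gives the two near-linear algorithms.
Section~\ref{sec:hard} contains the reduction, and Section~\ref{sec:conclusion}
lists what remains open. Plans are recovered in \ref{app:recovery}.

\section{Model and preliminary reductions}\label{sec:model}
\subsection{Inventory and procurement}
Period $t\in\{1,\ldots,n\}$ has a demand $d_t$, an end-of-period inventory bound
$B_t$, a unit holding cost $h_t$, and a setup cost $K_t$, all finite and
nonnegative. It has thresholds and unit prices
\[
 0=q_{t,0}<q_{t,1}<\cdots<q_{t,m_t},\qquad
 p_{t,0}\ge p_{t,1}\ge\cdots\ge p_{t,m_t}\ge0.
\]
Every positive threshold belongs to $\{Q,2Q,\ldots,LQ\}$, where $Q>0$ and
$L\ge1$ is an integer. Demands and bounds need not be multiples of $Q$.
We set $f_t(0)=0$. For $x>0$, we set $f_t(x)=K_t+p_{t,k}x$, where $k$ is the
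largest index with $q_{t,k}\le x$. The problem is to minimize
$\sum_t(f_t(x_t)+h_tI_t)$ over orders $x_t\ge0$ subject to
\begin{equation}
 I_0=0,\qquad I_t=I_{t-1}+x_t-d_t,\qquad 0\le I_t\le B_t.\label{eq:model}
\end{equation}
In the \emph{one-threshold} model, $L=1$ and $m_t=1$ for all $t$. Its prices
are \emph{non-speculative} if $p_{t+1,k}\le p_{t,k}+h_t$ for $t<n$ and $k=0,1$.

Terminal inventory may be prescribed or free. A prescribed value $b\le B_n$ is
added to $d_n$. For free terminal inventory, append a period with demand
$B_n+Q$, zero prices and holding cost, and the thresholds and setup cost of
period $n$; every plan orders in this period. In both cases we can then require
zero terminal inventory, and the objective changes by a constant. Constant
setup costs and non-speculative prices are preserved. Hence we assume $B_n=0$.

Unlimited storage is covered by the original bounds $B_t=\sum_sd_s+b+LQ$, with
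$b=0$ in the free case. Indeed, in that case one can delete all orders after
total demand is covered, and trim the last order to its threshold or to the
remaining demand, whichever is larger.

We count exact arithmetic operations, comparisons, array accesses, and $O(n)$
uses of the floor function. Constants in $O_L(\cdot)$ may depend on $L$, and
all logarithms are taken to be at least one.

\subsection{Plans as tilings}
Except in Section~\ref{sec:hard}, we scale quantities so that $Q=1$. Put
\begin{equation}
 D_t=\sum_{s\le t}d_s,\quad H=D_n,\quad \ell_t=D_{t-1},\quad
 r_t=\min_{s\ge t}(D_s+B_s),\quad
 c_{t,k}=p_{t,k}+\sum_{s\ge t}h_s.\label{eq:windows}
\end{equation}
We may assume $H>0$. Since $I_t=\sum_{s\le t}x_s-D_t$, using the prices
$c_{t,k}$ and dropping holding costs adds the constant $\sum_th_tD_t$ to the
objective. Let $\OPT$ be the optimum of this adjusted objective.
Non-speculative prices are exactly those for which $c_{t,0}$ and $c_{t,1}$ are
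non-increasing in $t$.

The \emph{window} of period $t$ is $[\ell_t,r_t]\subseteq[0,H]$. Both endpoints
are nondecreasing in $t$. The at most $2n$ endpoints form the set $\A$ of
\emph{anchors}, which contains $0$ and $H$.

An \emph{option} $o$ is a period together with one of its tiers. It has a
window $J_o=[\ell_o,r_o]$, a threshold $q_o\in\{0,\ldots,L\}$, a setup cost
$K_o$, and an adjusted price $c_o$. A \emph{tile} of option $o$ is an interval
$[u,v]\subseteq J_o$ with $u<v$ and $v-u\ge q_o$. It costs $K_o+c_o(v-u)$.
The tile is \emph{exact} if $v-u=q_o$ and \emph{free} otherwise.
A \emph{tiling} of $[0,v]$ divides that interval into finitely many consecutive
tiles, whose endpoints are its \emph{boundaries}. Options may be repeated and
may appear in any order.

\begin{lemma}[Tiling formulation]\label{lem:tiling}
The least cost of a tiling of $[0,H]$ exists and equals $\OPT$. Every tiling
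yields, in linear time, a feasible plan of no greater cost.
\end{lemma}
\begin{proof}
For a feasible plan, let $Y_t=\sum_{s\le t}x_s$. Then $Y_{t-1}\ge\ell_t$, and
$Y_t\le Y_s\le D_s+B_s$ for $s\ge t$. The nondegenerate intervals
$[Y_{t-1},Y_t]$ therefore form a tiling of the same cost.

Given a tiling, let $x_t$ be the total length of the tiles of period $t$.
Tiles of periods up to $t$ lie in $[0,r_t]$, so $Y_t\le D_t+B_t$. Tiles of later
periods lie in $[D_t,H]$, so $Y_t\ge D_t$. The order $x_t$ reaches the threshold
of each of its tiles and incurs one setup, so the cost does not increase.

It thus suffices to consider tilings whose periods strictly increase from left
to right. They have finitely many option sequences. For a sequence
$o_1,\ldots,o_s$, the cost is affine on the polytope
\begin{equation}
 y_0=0,\quad y_s=H,\qquad y_{i-1},y_i\in J_{o_i},\quad
 y_i-y_{i-1}\ge q_{o_i}\quad(1\le i\le s).\label{eq:polytope}
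\end{equation}
Degenerate intervals can be deleted without raising the cost, so the minimum
is attained.
\end{proof}

\begin{lemma}[Normal form]\label{lem:normal}
Some optimal tiling has the following properties.
\begin{enumerate}
\item[(a)] Between consecutive anchor boundaries there is at most one free
tile. Hence every boundary belongs to $\A+\mathbb Z$.
\item[(b)] Let $[u,v]$ be a free tile of option $o$. If $u\notin\A$, then
$u<\ell_o+L$. If $v\notin\A$, then $v>r_o-L$.
\item[(c)] Every boundary is at distance less than $L$ from an anchor.
\item[(d)] In the one-threshold model with non-speculative prices, every free
tile ends at an anchor.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an optimal tiling with the fewest tiles. Passing to a plan and back, we
may assume that its periods increase. Fix its options, and choose a vertex of
the optimal face of~\eqref{eq:polytope} that minimizes $\sum_iy_i$ on that face.
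No interval is degenerate, by the minimality of the number of tiles.

(a) If no boundary between two free tiles is an anchor, all these boundaries
can be shifted together by a small amount in either direction. This is
impossible at a vertex.

(b) Let $u\notin\A$. By (a), the preceding tile is exact, so its length is at
most $L$. Its price is at least $c_o$, since otherwise a small increase of $u$
would lower the cost. If $u\ge\ell_o+L$, that tile lies in $J_o$ and can be
absorbed into $[u,v]$. This removes a tile without raising the cost, a
contradiction. The argument for $v$ is symmetric.

(c) By (b), we need only consider a boundary $y$ between two exact tiles. If
$(y-L,y+L)$ contains no anchor, both windows contain both tiles. The tile with
the lower price can then absorb the other, again a contradiction.

(d) If a free tile ends at $v\notin\A$, the next tile is exact. It uses the
discounted tier of a later period, so its price is no higher. A small decrease
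of $v$ preserves feasibility and optimality and reduces $\sum_iy_i$, a
contradiction.
\end{proof}

\section{Range operations}\label{sec:range}
\subsection{Arrays and envelopes}
Fix coordinates $\rho_1<\cdots<\rho_N$, where $N\le2n$. We use two types of
arrays of length $N$, called $P$-arrays and $G$-arrays. Single entries can be
read, and single $P$-entries can be written. For an interval $R$ of indices,
the other operations are as follows.
\begin{itemize}
\item $\op{Query}(P,R,c)$ returns $\min_{i\in R}(P[i]-c\rho_i)$.
\item $\op{Offer}(G,R,\alpha,c)$ sets $G[j]\gets\min\{G[j],\alpha+c\rho_j\}$
for all $j\in R$.
\item $\op{Spread}(P,G,R,\kappa,c)$ sets, for all $j\in R$,
\[
 G[j]\gets\min\Bigl\{G[j],\
 \min_{i\in R,\ i\le j}\bigl(P[i]+\kappa+c(\rho_j-\rho_i)\bigr)\Bigr\}.
\]
We call $\kappa$ its \emph{charge}.
\item $\op{Carry}(X,X',R,\alpha)$ sets $X'[i]\gets\min\{X'[i],X[i]+\alpha\}$
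for all $i\in R$, where $X$ and $X'$ have the same type.
$\op{Reset}(X)$ sets all of $X$ to $+\infty$.
\item $\op{Add}(R,\alpha)$, used when there is one array of each type, adds
$\alpha$ to both arrays on $R$.
\end{itemize}
No range operation passes a value from a $G$-array to a $P$-array.

In a balanced binary tree, we identify a node with its set of leaves and count
it among its own ancestors. An interval of leaves is the disjoint union of
$O(\log n)$ maximal nodes, its \emph{canonical nodes}.

An \emph{envelope}, or Li Chao tree, stores functions whose pairwise
differences are monotone. Its leaves are $O(n)$ fixed evaluation points, and
each node holds at most one function. When a second function arrives at a node,
the node keeps the one that is smaller at its middle point. The other can be
strictly smaller on only one side of that point, and is passed to the child on
that side. The minimum at a point is found among its ancestors. An insertion or
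query thus takes $O(\log n)$ function evaluations. We use envelopes of lines
and envelopes of translates $v\mapsto\alpha+\varphi(v-u)$ of one concave function
$\varphi$ on $\mathbb R$. Each such $\varphi$ will be a minimum of lines, which
can be evaluated in $O(\log n)$ time after sorting.

\subsection{A tree for at most two charges}
\begin{lemma}[Tree structure]\label{lem:tree}
Consider one $P$-array and one $G$-array with finite entries, and suppose that
charges take at most two values. After $O(n\log^2n)$ preprocessing, each read,
write, \op{Add}, \op{Query}, \op{Offer}, and \op{Spread} takes $O(\log^3n)$ time.
\end{lemma}
\begin{proof}
Use a balanced tree on the indices, with an additive offset at each node.
Values and lines stored at a node are relative to the sum of the offsets of its
ancestors. This sum is maintained during every descent.

\emph{The array $P$.} For a node $x$, let
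$g_x(c)=\min_{i\in x}(P[i]-c\rho_i)$. If $x$ has left child $x'$ and right
child $x''$, then $g_{x'}-g_{x''}$ is continuous and piecewise linear with
positive slopes. We store its unique zero $\sigma_x$. The leftmost minimizer for
slope $c$ lies in $x'$ exactly when $c\le\sigma_x$. Thus one descent evaluates
$g_x(c)$, and a \op{Query} takes $O(\log^2n)$ time.

To compute $\sigma_x$ from the data below $x$, run the descents in $x'$ and
$x''$ for the unknown slope $\sigma_x$. The test $\sigma_x\le\sigma_y$ is
equivalent to $g_{x'}(\sigma_y)\ge g_{x''}(\sigma_y)$ and takes $O(\log n)$ time.
If the descents end at $i$ and $j$, then
$\sigma_x=(P[j]-P[i])/(\rho_j-\rho_i)$. This takes $O(\log^2n)$ time. Adding a
constant to all of $x$ leaves $\sigma_x$ unchanged.

\emph{The array $G$.} Each node $x$ holds at most one line and, for each charge
$\kappa$, at most one pending slope $\pi_x^\kappa$. The invariant is that $G[j]$
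is the minimum, over the ancestors $x$ of $j$, of the line of $x$ at $\rho_j$
and the terms
\begin{equation}
 \min_{i\in x,\ i\le j}
 \bigl(P[i]+\kappa+\pi_x^\kappa(\rho_j-\rho_i)\bigr).\label{eq:pending}
\end{equation}
An \op{Offer} performs an envelope insertion at each canonical node.
A \op{Spread} sets $\pi_x^\kappa\gets\min\{\pi_x^\kappa,c\}$ at each canonical
node; for equal charges, the smaller slope dominates. To cover pairs $i<j$ in
different canonical nodes, it also inserts at each such node the line
$\mu+\kappa+c\rho$, where $\mu$ is the minimum of $g_y(c)$ over the preceding
canonical nodes $y$.

To \emph{clear} an internal node $x$, insert its line into both children.
For each pending slope $\pi=\pi_x^\kappa$, pass $\pi$ to both children by taking
minima, and insert the line $g_{x'}(\pi)+\kappa+\pi\rho$ into $x''$. Then erase
the line and pending slopes of $x$. This preserves the invariant and takes
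$O(\log n)$ time. At a leaf, clearing merges the terms~\eqref{eq:pending} into
the stored line.

For a read or write, first clear the ancestors of the leaf from the top down.
For an \op{Add}, clear the proper ancestors of the canonical nodes in the same
way, and then change the offsets of the canonical nodes. Every remaining line
and every term~\eqref{eq:pending} at an index of $R$ increases by $\alpha$, and
the others are unchanged. Finally, recompute $\sigma$ from the bottom up at
the $O(\log n)$ cleared internal nodes.
\end{proof}

Whenever we use this lemma, we represent $+\infty$ by
$\Omega=1+\sum_tK_t+H\max_oc_o>\OPT$. Values derived from such an entry only
acquire nonnegative tile costs. They remain at least $\Omega$ and cannot affect
the answer.

\subsection{Blocks for arbitrary charges}
\begin{lemma}[Block structure]\label{lem:blocks}
On $O(L)$ arrays, any sequence of $O_L(n)$ reads, writes, and operations
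\op{Carry}, \op{Reset}, \op{Query}, \op{Offer}, and \op{Spread} can be executed
online in $O_L((n\log n)^{3/2})$ time.
\end{lemma}
\begin{proof}
Divide the indices into blocks of size at most
$\beta=\lceil\sqrt{n/\log n}\,\rceil$, using $O(n/\beta)$ blocks. A range splits
into whole blocks and at most two partial blocks. As in
Lemma~\ref{lem:tree}, a \op{Spread} splits into one \op{Spread}, one \op{Query},
and one \op{Offer} per part.

Each block stores explicit \emph{base} arrays $P_a^0$ and $G_a^0$, and the lower
convex hull of the finite points $(\rho_i,P_a^0[i])$ for each $a$. It also stores
a matrix $\Pi$ such that the current $P$-arrays satisfy
\begin{equation}
 P_b[i]=\min_a\bigl(P_a^0[i]+\Pi_{ab}\bigr)\label{eq:forward}
\end{equation}
throughout the block. A whole-block \op{Carry} or \op{Reset} on $P$-arrays
updates one column of $\Pi$. A whole-block \op{Query} takes $O_L(\log n)$ time
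using~\eqref{eq:forward} and the hulls. Whole-block operations that modify a
$G$-array are only appended to a log. A logged \op{Spread} is accompanied by
the current $\Pi$.

Before an operation on a partial block or a single entry, we \emph{rebuild} the
block. The $P$-arrays follow from~\eqref{eq:forward}. For the $G$-arrays, scan
the log backward. Maintain a matrix $\Pi'$, where $\Pi'_{ab}$ is the least amount
added to a value on its way from $G_a$, at the scanned moment, to the final
$G_b$. Initially $\Pi'$ has zero diagonal and infinite other entries. A
\op{Carry} from $G_a$ to $G_{a'}$ sets
$\Pi'_{ab}\gets\min\{\Pi'_{ab},\alpha+\Pi'_{a'b}\}$ for all $b$, and a
\op{Reset} of $G_a$ makes row $a$ infinite.

Each logged \op{Offer} now contributes one line to each final $G_b$. A logged
\op{Spread} from $P_{a'}$ to $G_{b'}$ contributes to each pair $(P_a^0,G_b)$ the
line
\[
 z\longmapsto\Pi_{aa'}+\kappa+cz+\Pi'_{b'b},
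\]
with both matrices taken at the moment of that operation. Let $\varphi_{ab}$
be the minimum of these lines, omitting the infinite ones. No logged operation
changes a $P$-array, so a value passes through at most one \op{Spread}. The final
$G_b[j]$ is therefore the minimum of the terms $G_a^0[j]+\Pi'_{ab}$ at the end
of the scan, the offered lines at $\rho_j$, and the terms
\[
 \min_{i\le j}\bigl(P_a^0[i]+\varphi_{ab}(\rho_j-\rho_i)\bigr),
\]
where $i$ ranges over the block. Since $\varphi_{ab}$ is concave, the last terms
are computed with an envelope of translates: for increasing $j$, insert the
translate for $i=j$ and query at $\rho_j$. With $g$ log entries, the rebuild
takes $O_L(g\log n+\beta\log^2n)$ time. We then execute the requested operation
directly, take the result as the new base, recompute the hulls, and reinitialize
$\Pi$ and the log, in $O_L(\beta)$ time.

Each operation causes at most two rebuilds and creates $O(n/\beta)$ log
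entries, each of which is scanned at most once. Its amortized cost is
$O_L((n/\beta)\log n+\beta\log^2n)=O_L(\sqrt n\log^{3/2}n)$.
\end{proof}

\subsection{Free tiles from explicit starting points}
A \emph{source} is a point $u$ with a value $P(u)$. For an anchor $e$, define
\begin{equation}
 T(e)=\min\bigl\{P(u)+K_o+c_o(e-u):\ u\text{ a source},\
 [u,e]\text{ a free tile of }o\bigr\}.\label{eq:T}
\end{equation}

\begin{lemma}[Explicit sources]\label{lem:sources}
Suppose that $S$ sources arrive in increasing order. Each $T(e)$ can be
reported once all sources $u<e$ have arrived, in total time
$O_L((n+S)\log^3n)$.
\end{lemma}
\begin{proof}
Treat each threshold value $q\in\{0,\ldots,L\}$ separately. Build a balanced
tree whose leaves are the points of $\A\cup(\A+q)$ and the open intervals into
which they cut the line. Place a source $u$ in the leaf containing $u+q$.
Assign each option with $q_o=q$ to the canonical nodes of $[\ell_o+q,r_o]$.
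Then $[u,e]$ is a free tile of $o$ exactly when the leaves of $u$ and $e$ lie in
this range and the former strictly precedes the latter. Sweep the leaves from
left to right.

First consider two leaves in different canonical nodes of $o$. On leaving a
node, build the lower hull of its sources. On entering a canonical node $x$
of $o$, one hull query updates the minimum $\mu$ of $P(u)-c_ou$ over the
preceding canonical nodes of $o$. Insert $v\mapsto\mu+K_o+c_ov$ into an envelope
of lines kept for $x$.

For two leaves in the same canonical node $x$, let $\varphi_x(z)$ be the
minimum of $K_o+c_oz$ over the options assigned to $x$. When the sweep leaves
the leaf of a source $u$, insert $v\mapsto P(u)+\varphi_x(v-u)$ into an envelope
of translates for each ancestor $x$ that has an assigned option.

On reaching the leaf $e$, query both envelopes of each ancestor. The least
answer is the contribution of $q$ to $T(e)$. There are $O((n+S)\log n)$ envelope
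operations and hull queries, each taking $O(\log^2n)$ time. Building the hulls
and the functions $\varphi_x$ fits within the same bound.
\end{proof}

\section{A subquadratic algorithm for arbitrary costs}\label{sec:general}
\subsection{Dynamic programming by laps}
Let $\rho_1<\cdots<\rho_N$ be the distinct fractional parts of the anchors.
\emph{Lap} $k\in\mathbb Z$ is the set $\Lambda_k=\{k+\rho_1,\ldots,k+\rho_N\}$.
It is \emph{near} option $o$ if $k$ differs by at most $2L$ from $\fl{\ell_o}$
or $\fl{r_o}$. A lap is \emph{live} if it is near some option. There are $O_L(n)$
near pairs, and by Lemma~\ref{lem:normal}(a) and (c), the live laps contain all
boundaries of a normal tiling. The \emph{head} of $o$ consists of the points
of $J_o$ in laps $\fl{\ell_o},\ldots,\fl{\ell_o}+L$.

We compute two upper bounds $P(v)$ and $G(v)$ on the cost of tiling $[0,v]$.
The first covers tilings with no free tile after their last anchor boundary,
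and the second covers tilings with one. Both are $+\infty$ outside the live laps.
The least cost of an exact tile of length $q$ ending at $v$ is
\[
 \gamma_q(v)=\min\{K_o+c_oq:\ q_o=q,\ \ell_o+q\le v\le r_o\}.
\]
For an anchor $e$, let $T(e)$ be given by~\eqref{eq:T} with the anchors as
sources, and put
\[
 T'(e)=\min\bigl\{P(u)+K_o+c_o(e-u):\ e\in J_o,\ \fl e>\fl{\ell_o}+2L,\
 u\text{ in the head of }o\bigr\}.
\]
Algorithm~\ref{alg:lap} is applied to the live laps in increasing order.
To \emph{lower} a value to $\alpha$ means to replace it by its minimum with
$\alpha$.

\begin{algorithm}[htbp]
\caption{Processing a live lap $k$}\label{alg:lap}
\begin{enumerate}
\item For $v\in\Lambda_k$ and $X\in\{P,G\}$, set
$X(v)\gets\min_{1\le q\le L}\{X(v-q)+\gamma_q(v)\}$.
\item For each option $o$ near lap $k$ and all $v\in\Lambda_k\cap J_o$, lower
$G(v)$ to $P(u)+K_o+c_o(v-u)$ for every $u\in J_o$ such that
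 \begin{enumerate}
 \item[(a)] $\fl u<k-q_o$, and $u$ is an anchor or lies in the head of $o$; or
 \item[(b)] $u\in\Lambda_{k-q_o}$ and $u+q_o\le v$.
 \end{enumerate}
\item For the anchors $e\in\Lambda_k$ in increasing order, lower $P(e)$ to
$\min\{G(e),T(e),T'(e)\}$, or to zero if $e=0$.
\item Repeat Step 2(b) for the near options with $q_o=0$.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Correctness of the lap recursion]\label{prop:laps}
At termination, $P(H)=\OPT$.
\end{proposition}
\begin{proof}
Every update appends a valid tile, except that Step 2(b) may add $K_o\ge0$ with
$u=v$. In particular, $v-u>q_o$ in Step 2(a), and $e-u>L$ in $T'(e)$.
Hence $P(H)\ge\OPT$.

For the converse, take a normal tiling and let $C(y)$ be its cost up to the
boundary $y$. Give $y$ type $P$ if it is an anchor or if no free tile separates
it from the preceding anchor boundary. Otherwise give it type $G$. We show by
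induction that $X(y)\le C(y)$ when the lap of $y$ is complete, where $X$ is the
type of $y$. This holds for $y=0$. Across an exact tile it follows from Step 1,
together with Step 3 if the tile ends at an anchor.

Let $[u,v]$ be a free tile of option $o$. By Lemma~\ref{lem:normal}, the point
$u$ has type $P$ and is an anchor or lies in the head of $o$.
If $v\notin\A$, its lap is near $o$ by Lemma~\ref{lem:normal}(b), and Step 2
evaluates the tile. The value $P(u)$ used there is final unless $q_o=0$ and $u$
lies in the same lap; Step 4 covers this exception.
If $u,v\in\A$, the tile is included in $T(v)$.
Finally, let $u\notin\A$ and $v\in\A$. Then $P(u)$ is final after Step 1 of its
lap. If the lap of $v$ is near $o$, Step 2 gives $G(v)\le C(v)$. Otherwise
$\fl v>\fl{\ell_o}+2L$ and $T'(v)\le C(v)$. In both cases Step 3 gives
$P(v)\le C(v)$.
\end{proof}

\subsection{Bounding the running time}
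\begin{theorem}[Arbitrary setup costs and prices]\label{thm:general}
If all positive thresholds belong to $\{Q,\ldots,LQ\}$, the problem with
arbitrary setup costs, prices, and inventory bounds can be solved in
$O_L((n\log n)^{3/2})$ operations, including recovery of an optimal plan.
\end{theorem}
\begin{proof}
Keep a $P$-array and a $G$-array for each of the last $L+1$ live laps. Each
$\gamma_q$ is a step function with $O(n)$ pieces, which a sweep finds in
$O(n\log n)$ time. Over all live laps, Step 1 therefore consists of $O_L(n)$
operations \op{Reset} and \op{Carry}. For one option, Step 2(b) is a \op{Spread}
from the $P$-array of lap $k-q_o$, if that lap is live, with
\[
 R=\{i:\ \ell_o+q_o\le k+\rho_i\le r_o\},\qquad
 \kappa=K_o+c_oq_o,\qquad c=c_o.
\]

We also keep an \emph{anchor tree}: the structure of Lemma~\ref{lem:tree} with
the anchors themselves as coordinates. Each final value $P(e)$ is written into
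it. Whenever a lap of the head of $o$ is complete, one \op{Query} records the
minimum of $P(u)-c_ou$ over that part of the head. The minimum of $P(u)-c_ou$
over the points in Step 2(a) is then obtained from at most $L+1$ records and one
\op{Query} in the anchor tree. Step 2(a) itself becomes one \op{Offer}.

When the whole head of $o$ is complete, its contribution to $T'$ is one line on
a range of later anchors. We offer this line in the anchor tree, from which
$T'(e)$ is read when needed. Lemma~\ref{lem:sources} supplies $T(e)$. Step 3
also uses two reads and one write per anchor in the lap arrays.

In total, there are $O_L(n)$ operations on the lap arrays and
$O_L(n\log^3n)$ other work, including the binary searches that locate ranges.
Lemma~\ref{lem:blocks} and Proposition~\ref{prop:laps} give the optimal value
within the stated bound, and \ref{app:recovery} gives the plan.
\end{proof}

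\section{Near-linear algorithms for one common threshold}\label{sec:linear}
For $L=1$, one pair of arrays can be updated in place. Step 1 is one \op{Add}
for each piece of $\gamma_1$ that meets the lap. If the preceding lap is not
live, we first add $\Omega$ to all entries. This makes $O(n)$ \op{Add}
operations in total.

\subsection{A constant setup cost}
\begin{theorem}[Constant setup cost]\label{thm:constant}
The one-threshold problem with a common setup cost $K\ge0$, arbitrary prices,
and arbitrary inventory bounds can be solved in $O(n\log^3n)$ operations,
including recovery of an optimal plan.
\end{theorem}
\begin{proof}
We follow the proof of Theorem~\ref{thm:general}, using Lemma~\ref{lem:tree}
for the lap arrays. Options with $q_o=0$ have charge $K$. Only Step 2(b) for
discounted options needs a replacement: its charge varies, and it reads the
array that Step 1 overwrites.

Write $b_t=c_{t,1}$ and $Z_t=[\ell_t+1,r_t]$, which may be empty. The tiles in
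question are $[w-1,v]$ with $w\le v$ in $\Lambda_k\cap Z_t$, and they cost
$K+b_t(1+v-w)$. Write $s\prec t$ if $(b_s,s)$ precedes $(b_t,t)$
lexicographically. Since setup costs are equal, a pair $(w,v)$ needs only the
$\prec$-first period $t$ with $w,v\in Z_t$. Define
\[
 Z_t^-=Z_t\setminus\bigcup_{s>t,\ s\prec t}Z_s,\qquad
 Z_t^+=Z_t\setminus\bigcup_{s<t,\ s\prec t}Z_s,\qquad
 O_t=Z_t^-\cap Z_t^+.
\]
Window endpoints are nondecreasing, so $Z_t^-$ is a prefix of $Z_t$ and $Z_t^+$
is a suffix. Each is determined by the nearest period $s\prec t$ on the relevant
side of $t$, and two stack scans find these periods. The set $O_t$ consists of
the points for which $t$ is the $\prec$-first period whose $Z_t$ contains them.
Thus the intervals $O_t$ are disjoint, and $\gamma_1=K+b_t$ on $O_t$.

Let $t$ be the $\prec$-first period for $(w,v)$. If $s>t$ and $w\in Z_s$, then
$v\in Z_s$ because $v\le r_t\le r_s$. Hence $w\in Z_t^-$. Symmetrically,
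$v\in Z_t^+$. There are now two cases.

If $w,v\in O_t$, then immediately after Step 1,
\[
 P(w-1)+K+b_t(1+v-w)=P(w)+b_t(v-w).
\]
All such pairs are covered by one \op{Spread} on $O_t\cap\Lambda_k$ with charge
zero and slope $b_t$. Since the $O_t$ are disjoint intervals and there are $O(n)$
live laps, there are $O(n)$ such operations.

Otherwise $w\notin Z_t^+$ or $v\notin Z_t^-$. The pair is then separated by the
left end of $Z_t^+$ or by the right end of $Z_t^-$. Each of these $2n$ cuts
splits at most one lap. In that lap, apply a \op{Query} with slope $b_t$ to the
part of $Z_t$ left of the cut, before Step 1. After Step 1, \op{Offer} the
resulting cost line to the part of $Z_t$ right of the cut.

The replacements evaluate only valid tiles and give values no larger than
Step 2(b) does, so Proposition~\ref{prop:laps} remains valid. There are $O(n)$
operations, and their charges lie in $\{0,K\}$. Lemma~\ref{lem:tree} and
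\ref{app:recovery} complete the proof.
\end{proof}

\subsection{Non-speculative prices}
When setup costs vary, pending \op{Spread} operations no longer dominate one
another. With non-speculative prices, we can avoid them altogether: only
$O(n\log n)$ starting points of free tiles need to be examined.

\begin{theorem}[Non-speculative prices]\label{thm:nonspec}
The one-threshold problem with non-speculative prices, arbitrary setup costs,
and arbitrary inventory bounds can be solved in $O(n\log^4n)$ operations,
including recovery of an optimal plan.
\end{theorem}
\begin{proof}
\emph{Algorithm.} Maintain only $P$, in the tree of Lemma~\ref{lem:tree}.
Divide each live lap into \emph{cells}. Every point of $\A\cup(\A-1)$ is a cell,
and so is each maximal run of other points in the lap. There are $O(n)$ cells.
For a lap $k$ and a tier $q\in\{0,1\}$, consider the options with $q_o=q$ and
$\fl{\ell_o}\in\{k-1,k\}$. If there are any, let $c^-_{kq}$ and $c^+_{kq}$ be
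their least and greatest prices.

After Step 1 of lap $k$, run the following search for each such tier, starting
from every canonical node of every cell. At an internal node $x$, enter the
left child if $c^-_{kq}\le\sigma_x$, and enter the right child if
$\sigma_x<c^+_{kq}$. Select all leaves reached. The selected points include the
leftmost minimizer of $P(u)-cu$ in each cell, for every
$c\in[c^-_{kq},c^+_{kq}]$.

The sources for Lemma~\ref{lem:sources} are the selected points and the anchors.
Process those of the lap in increasing order. Before an anchor $e$ is passed on
as a source, lower $P(e)$ to $T(e)$, or to zero if $e=0$, and write it into the
tree.

\emph{Correctness.} Only valid tiles are evaluated, so $P(H)\ge\OPT$.
For a normal tiling with prefix costs $C$, we prove $P(y)\le C(y)$ at every
boundary by induction. Exact tiles are covered by Step 1. A free tile $[u,v]$
of option $o$ ends at an anchor, by Lemma~\ref{lem:normal}(d). If $u\in\A$,
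then $u$ is a source and $T(v)\le C(v)$. Otherwise $\ell_o\le u<\ell_o+1$, so
$c_o\in[c^-_{kq},c^+_{kq}]$ for $k=\fl u$ and $q=q_o$. The values in the cell
of $u$ are final after Step 1, and the cell contains a source $u'$ with
\[
 P(u')-c_ou'\le P(u)-c_ou.
\]
Both $\ell_o$ and $v-q_o$ belong to $\A\cup(\A-1)$. The inequalities
$\ell_o\le u<v-q_o$ therefore hold throughout the cell. Hence $[u',v]$ is a free
tile of $o$, and again $T(v)\le C(v)$.

\emph{Number of sources.} The searches start from $O(n\log n)$ nodes. Each
additional selected leaf is due to a node $x$ at which a search enters both
children, which requires
\begin{equation}
 c^-_{kq}\le\sigma_x<c^+_{kq}.\label{eq:branch}
\end{equation}
Fix $q$ and the value $\sigma_x$. The periods that define $c^\pm_{kq}$ are
consecutive, and their prices are non-increasing. If~\eqref{eq:branch} holds,
they include the last period whose tier-$q$ price exceeds $\sigma_x$. That
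period is considered for only two values of $k$. Moreover, cells are disjoint,
so a node is searched at most once per lap and tier.

Consequently, each computed value $\sigma_x$ causes at most four branchings.
The tree computes $O(n)$ such values initially and $O(\log n)$ for each \op{Add}
or write. There are thus $S=O(n\log n)$ sources. The searches take
$O(n\log^2n)$ time, the tree updates take $O(n\log^3n)$, and
Lemma~\ref{lem:sources} takes $O(n\log^4n)$. \ref{app:recovery} recovers the
plan.
\end{proof}

Non-increasing prices are non-speculative, so this theorem applies to the
all-units model of \citet{fl1990}. It needs neither unlimited storage nor any
monotonicity of the setup costs.

\section{A reduction from minimum-weight triangle}\label{sec:hard}
In the minimum-weight triangle problem, we are given three $\nu\times\nu$
matrices $w^1,w^2,w^3$ with entries in $\{0,\ldots,\bar w\}$ and must compute
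\[
 \Delta=\min_{j,\tau,p}\bigl(w^1_{j\tau}+w^2_{\tau p}+w^3_{pj}\bigr).
\]
The problem on a weighted graph takes this form when missing edges and loops
receive a large weight.

\begin{theorem}[Triangle-hardness]\label{thm:hard}
In $O(\nu^2)$ operations, one can construct a lot-sizing instance whose optimal
value determines $\Delta$. It has $O(\nu^2)$ periods, zero holding costs, and
nonnegative integer data bounded by a polynomial in $\nu$ and $\bar w$.
Any one of the following conditions can be imposed:
\begin{enumerate}
\item[(i)] one threshold, and setup costs that take only two values;
\item[(ii)] one threshold, and non-increasing setup costs;
\item[(iii)] one threshold, and nondecreasing setup costs;
\item[(iv)] common thresholds $Q$ and $2Q$, and no setup costs.
\end{enumerate}
\end{theorem}
\begin{proof}
We specify the windows directly. Suppose that their endpoints are
nondecreasing, $\ell_1=0$, $r_n=H$, and $\ell_{t+1}\le r_t$. With $\ell_{n+1}=H$,
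they arise from~\eqref{eq:windows} for $d_t=\ell_{t+1}-\ell_t$ and
$B_t=r_t-\ell_{t+1}$. We may use negative prices, since adding a constant to
all prices changes every tiling's cost equally. We may also use prices in
$Q^{-1}\mathbb Z$ and multiply all costs by $Q$ afterwards.

All anchors and thresholds will be integers, so Lemma~\ref{lem:normal}(a) allows
us to restrict attention to integer boundaries. We can then \emph{forbid} the
first tiers of a period. Once all other costs have been fixed and made
nonnegative, give these tiers a price exceeding all other prices and the cost
of one tiling that avoids them. We forbid tier zero in every period.

\emph{Stages.} Let $Q=\nu(\nu+1)$ and $W=Q-1$. The periods are grouped into
stages $s=0,\ldots,\bar s-1$, and $H=\bar sQ+W$. A period of stage $s$ with
\emph{range} $[\lambda,\mu]\subseteq[0,W]$ has window
$[sQ+\lambda,(s+1)Q+\mu]$ and threshold $Q$. In each stage below, the ranges
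start at zero, end at $W$, and have nondecreasing endpoints. The conditions on
windows are therefore satisfied.

The windows of stage $s$ span less than $2Q$, and only they meet the open
interval $(sQ+W,(s+1)Q)$. A tiling thus has exactly one tile from each stage.
Its boundaries are $sQ+z_s$, with \emph{offsets}
$0=z_0\le z_1\le\cdots\le z_{\bar s}=W$. The tile of stage $s$ has length
$Q+z_{s+1}-z_s$, and its period can be any whose range contains
$[z_s,z_{s+1}]$.

\emph{Gadgets.} Let $M$ be a large integer. Setup costs are zero unless stated.
\begin{itemize}
\item An \emph{open} stage has one period, with range $[0,W]$ and price zero.
\item $\mathrm{Toll}(z,\alpha)$ is a stage with ranges $[0,z-1]$, $[z,z]$,
$[z+1,W]$ and prices $M$, $M+\alpha/Q$, $M$. Empty ranges are omitted.
\item In case (i), $\mathrm{Jump}(\kappa,\pi)$ is a stage with two periods of
range $[0,W]$. The \emph{jump period} has price $\pi$ and setup cost $MQ$. The
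other period has price $M+\pi-\kappa/Q$.
\item In case (iv), $\mathrm{Jump}(\kappa,\pi)$ occupies two stages $s$ and
$s+1$, each with one period of range $[0,W]$. The first is the jump period and
has price $\pi$. The second has price $2M-\pi+\kappa/Q$. Between them we insert
a period with window $[sQ,(s+2)Q+W]$, whose only permitted tier has threshold
$2Q$ and price $M$. The three windows span less than $3Q$, so a tile of this
period replaces both stage tiles and again cannot decrease the offset.
All other periods have equal prices at $Q$ and $2Q$.
\end{itemize}
The first and last stages are open, and all others belong to tolls and jumps.
Keeping the offset zero until the last stage gives a tiling without forbidden
tiers.

The cost of a tiling is affine in $M$. The coefficient of $M$ is an integer,
and it is smallest exactly when the offset changes only in open stages and
jump periods. The remaining term has absolute value at most $H$ times the
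largest absolute price at $M=0$. Choose $M$ greater than twice this bound.
Then every optimal tiling minimizes the coefficient of $M$.

Subtract $MQ$ for each toll. For each jump, subtract $MQ+\pi Q-\kappa$ in case
(i) and $2MQ$ in case (iv). The following problem remains. Choose any initial
offset and pass through the gadgets in order. $\mathrm{Toll}(z,\alpha)$ costs
$\alpha$ if the offset is $z$, and zero otherwise. At
$\mathrm{Jump}(\kappa,\pi)$, either keep the offset at no cost, or increase it by
an integer $\delta\ge0$ at cost $\kappa+\pi\delta$. The offset may not exceed $W$.

\emph{Encoding.} Write $(j,a)$ for the offset $(j-1)(\nu+1)+a$, where
$1\le j\le\nu$ and $0\le a\le\nu$. Put $E=3\bar w+1$ and
$\Gamma=(\nu+3)\bar w+2E\nu Q+1$. Use the following sequence of $O(\nu^2)$
gadgets.
\begin{enumerate}
\item At each offset $(j,a)$, place a toll of $-\Gamma j$ if $a=0$, and of
$-\Gamma j+2\Gamma$ otherwise.
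\item For $\tau=1,\ldots,\nu$ in turn, place
 \begin{itemize}
 \item $\mathrm{Toll}((j,0),w^1_{j\tau})$ for every $j$;
 \item $\mathrm{Jump}(\Gamma+w^2_{\tau p}+Ep^2,\,-2Ep)$ for $p=1,\ldots,\nu$;
 \item $\mathrm{Toll}((j,0),-w^1_{j\tau})$ for every $j$.
 \end{itemize}
\item At each offset $(j,a)$, place a toll of $\Gamma j+2\Gamma$ if $a=0$, and
of $\Gamma j+w^3_{aj}+Ea^2$ otherwise.
\end{enumerate}
Suppose that a solution starts at $(j,a)$, pays for $g$ jumps, and ends at
$(j',a')$. Then $j'\ge j$, and the coefficient of $\Gamma$ in its cost is
\[
 (j'-j)+g+2\cdot\mathbf 1_{a\ne0}+2\cdot\mathbf 1_{a'=0}.
\]
For $g=0$ this equals two. Hence it is always at least one, with equality
exactly when $g=1$, $j'=j$, $a=0$, and $a'\ge1$. If the single jump has indices
$(\tau,p)$, the tolls of earlier rounds cancel, the toll $w^1_{j\tau}$ is not
refunded, and later rounds charge nothing. The cost is
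\[
 \Gamma+w^1_{j\tau}+w^2_{\tau p}+w^3_{a'j}+E(p-a')^2.
\]
Since $E>3\bar w$, its minimum requires $a'=p$ and equals $\Gamma+\Delta$.
Every other solution costs at least
$2\Gamma-\nu\bar w-2E\nu Q>\Gamma+3\bar w$, because it collects at most one
refund per round and its offset increases by less than $Q$. The optimum is
therefore $\Gamma+\Delta$. All constants are polynomially bounded, which proves
(i) and (iv).

For (ii), start from (i), list each jump period first in its stage, and add
$(\bar s-s)MQ$ to every setup cost of stage $s$. For (iii), list it last and
add $sMQ$. Each stage supplies exactly one tile, so all tilings without
forbidden tiers change in cost by the same amount.
\end{proof}

An $O(n^{1+\varepsilon})$ algorithm for any of these four classes would thus
find a minimum-weight triangle in $O(\nu^{2+2\varepsilon})$ time. The latter
problem is subcubically equivalent to all-pairs shortest paths \citep{vww2018}.
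The first truly subcubic bound, $O(\nu^{2.9995})$ for polynomially bounded
integer weights, is due to \citet{avw2026}. To our knowledge, the best exponent
remains far above two.

\section{Discussion and conclusions}\label{sec:conclusion}
For a fixed menu of commensurate thresholds, all-units discounts, setup costs,
and inventory bounds can be handled together in $O_L((n\log n)^{3/2})$
operations. For one threshold, near-linear time is possible if the setup cost
is constant or the prices are non-speculative. Theorem~\ref{thm:hard} shows that
the first condition leaves little room for relaxation. A second setup value,
monotone setup costs, or a second threshold each makes the problem
triangle-hard.

We do not claim that the exponent $3/2$ is optimal. Subcubic triangle algorithms
now exist, and a reduction in the opposite direction could lower it. Our hard
instances also rely on tight inventory bounds and speculative prices. They
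leave open whether near-linear time is possible for one threshold with
unlimited storage and arbitrary costs, or for several thresholds with setup
costs and non-speculative prices. Incommensurate thresholds do not give a
common circle and are outside the present method. Finally, the algorithms have
not been implemented, and we have not optimized their logarithmic factors.

\appendix
\section{Recovery of an optimal plan}\label{app:recovery}
Attach a witness of constant size to every value below $\Omega$. The witness of
$P(v)$ is its \emph{origin}: an anchor $e'$ from whose final value $P(v)$ is
obtained by exact tiles. The witness of a value of $G$, $T$, or $T'$ consists of
the one tile $[u,v]$ that was not supplied by Step 1, its option, and the origin
of $P(u)$. When an anchor $e$ receives its final value, we save the witness of
the minimizing term and make $e$ the origin of that entry.

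The data structures maintain witnesses with constant overhead. A \op{Query}
returns a minimizing index and its origin. An offered line carries its option,
starting point, and origin, together with the lap in which the tile ends if it
is offered to a lap array. A pending or logged \op{Spread} carries its option
and lap. Its starting index and origin are determined when the node is cleared
or the block is rebuilt, which happens before any write to the entries
concerned. The index at which a value is read gives the fractional part of the
tile's right endpoint.

Following saved witnesses backward from $H$ divides $[0,H]$ into $O(n)$ recorded
tiles and stretches to be filled by exact tiles. Degenerate recorded tiles are
discarded. For each stretch, compute a cheapest sequence of exact tiles by the
recursion of Step 1, restricted to one fractional part and to the live laps in
the stretch. It costs no more than the sequence represented in the computed
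value. The stretches have disjoint interiors, there are $O_L(n)$ live laps, and
each value of $\gamma_q$ is found by binary search. This takes $O_L(n\log n)$
time and produces a tiling of cost at most $P(H)=\OPT$.
Lemma~\ref{lem:tiling} converts it into an optimal plan.

\end{document}
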